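# Fenchel duality for nearly convex functions without the axiom of choice: a Galois classification of the constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka extended Fenchel's duality theorem to nearly convex functions by adding two conditions on the epigraphs to the classical condition on the domains. Call $\alpha\in(0,1)$ *singular* if these conditions cannot be dropped for functions that are nearly convex with constant $\alpha$. Under the axiom of choice every constant is singular. We ask what the set of singular constants can be when only dependent choice is assumed (ZF+DC). We prove the following rule: if $\alpha$ is singular, $\beta_1,\dots,\beta_k\in(0,1)$ are algebraic over $\mathbb Q(\alpha)$, and every complex embedding of $\mathbb Q(\alpha,\beta_1,\dots,\beta_k)$ that fixes $\alpha$ fixes some $\beta_j$, then some $\beta_j$ is singular. Conversely, every Borel subset of $(0,1)$ obeying this rule is exactly the set of singular constants in a model of ZF+DC obtained by forcing. For instance, if the epigraph conditions are superfluous for $1/\sqrt2$, $1/\sqrt3$ and $1/\sqrt6$, then they are superfluous for all constants, while no two of these three numbers suffice.

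**Keywords.** Fenchel duality, nearly convex functions, dependent choice, field embeddings, forcing

**AMS subject classification (2020).** 26A51, 49N15, 03E25, 03E35, 12F10

## 1 Introduction

Fenchel's duality theorem ([15]) evaluates the infimum of the difference of a convex function $f$ and a concave function $g$ by means of their conjugates, provided the relative interiors of their domains meet. Boţ, Grad and Wanka ([2]) showed that it is enough for $f$ and $-g$ to be nearly convex, that is, to satisfy the convexity inequality for a single constant in $(0,1)$. In return, they require the epigraphs of $f$ and $-g$ to have non-empty relative interiors. The notion goes back to Green and Gustin ([6]) and Aleman ([1]). Later extensions of the theorem, such as [3] and [8], keep the epigraph conditions or build them into the class of functions.

Two remarks in [2] lead to our question. Remark 4.3 there observes that the two functions need not have the same constant. Remark 3.2 shows that the epigraph conditions do not follow from the domain condition, by means of a discontinuous solution of Cauchy's equation ([7]). That example uses the axiom of choice and comes with the constant $1/2$, whereas the duality theorem itself needs only Zermelo–Fraenkel set theory with dependent choice (ZF+DC). So we ask: *in ZF+DC, for which constants can the epigraph conditions be needed?* In particular, can a counterexample for one constant be converted into a counterexample for another?

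Two extreme answers are classical. With the axiom of choice the conditions are needed for every constant. In Solovay's model ([17]) they are needed for none, because measurable midpoint convex functions are continuous ([16]). Kuhn's theorem ([11]), that an $\alpha$-convex function on a convex set is $\beta$-convex for all $\beta\in\mathbb Q(\alpha)\cap(0,1)$, suggests the obvious conversions.

The closest set-theoretic work concerns additive functions. Larson and Zapletal proved that a discontinuous homomorphism between Banach spaces yields a Vitali set ([13]). They also proved, relative to an inaccessible cardinal, that a Vitali set does not yield a discontinuous additive function on $\mathbb R$ ([14]). Larson and Shelah recently showed that such a function does not yield a Hamel basis ([12]). We know of no work on the dependence on the convexity constant.

Our aim is to show that this dependence is governed by Galois theory. There are conversions beyond those suggested by Kuhn's theorem. They produce a counterexample for one of finitely many constants, without determining which one. We prove that the resulting closure rule is the only restriction among Borel sets of constants, and in particular among countable ones. The second part is a forcing argument which needs no large cardinals. It borrows conditions that live in models $L[z]$ from [4], and the method of balanced forcing and pairwise generic reals from [14].

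The next section reduces the duality question to one about seminorms on $\mathbb R$. The third section proves the closure rule and gives an example. The fourth proves the converse and determines when the epigraph conditions being superfluous for finitely many constants makes them superfluous for another. Conclusions and references follow.

## 2 Preliminaries

In this section and the next we work in ZF+DC.

A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$ is non-empty. For $\alpha\in(0,1)$ it is *$\alpha$-convex* if
$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)\qquad\forall x,y\in\operatorname{dom}(f),$$
and it is *nearly convex* if this holds for some $\alpha$. We write ri for the relative interior and epi for the epigraph. When $f$ and $-g$ are proper, we put $\operatorname{dom}(g)=\operatorname{dom}(-g)$ and
$$f^*(u)=\sup_x\{u^Tx-f(x)\},\qquad g^*(u)=\inf_x\{u^Tx-g(x)\}.$$

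**Theorem 2.1.** (Theorem 3.1 in [2]) *Let $f$ and $-g$ be proper nearly convex functions on $\mathbb R^n$ such that*

*(i) $\operatorname{ri}(\operatorname{dom}(f))\cap\operatorname{ri}(\operatorname{dom}(g))\ne\emptyset$,*

*(ii) $\operatorname{ri}(\operatorname{epi}(f))\neq\emptyset$,*

*(iii) $\operatorname{ri}(\operatorname{epi}(-g))\neq\emptyset$.*

*Then*
$$\inf_{x\in\mathbb R^n}[f(x)-g(x)]=\max_{u\in\mathbb R^n}\{g^*(u)-f^*(u)\}.\tag{1}$$

The proof uses only elementary finite-dimensional convex analysis and is valid in ZF+DC.

**Definition 2.1.** A constant $\alpha\in(0,1)$ is *regular* if, for every $n$, (1) holds whenever $f$ and $-g$ are proper $\alpha$-convex functions on $\mathbb R^n$ satisfying (i). Otherwise $\alpha$ is *singular*. The set of singular constants is denoted by $\mathcal S$.

An *embedding* of a field $F\subseteq\mathbb R$ is a field homomorphism $\sigma:F\to\mathbb C$. We put $\operatorname{Fix}(\sigma)=\{c\in F:\sigma(c)=c\}$. The countable field of all reals algebraic over $\mathbb Q(\alpha)$ is denoted by $\Omega_\alpha$.

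**Definition 2.2.** Let $\sigma$ be an embedding of $F$ and let $X$ be an $F$-subspace of $\mathbb R$. A *$\sigma$-seminorm* on $X$ is a subadditive function $q:X\to[0,+\infty)$ with
$$q(cu)=|\sigma(c)|\,q(u)\qquad\forall c\in F\ \ \forall u\in X.$$
If $\sigma$ is the inclusion, $q$ is an *$F$-seminorm*. A $\mathbb Q$-seminorm $q$ on $\mathbb R$ is *trivial* if $q(u)=q(1)|u|$ for all $u$.

Every $\sigma$-seminorm is a $\operatorname{Fix}(\sigma)$-seminorm, and every $\mathbb Q(\alpha)$-seminorm is $\alpha$-convex. A $\mathbb Q$-seminorm bounded by a multiple of $|\cdot|$ is Lipschitz, hence trivial.

**Definition 2.3.** A set $\Delta\subseteq(0,1)$ is *Galois closed* if it has the following property. Whenever $\alpha\in\Delta$, $\beta_1,\dots,\beta_k\in\Omega_\alpha\cap(0,1)$, and every embedding of $\mathbb Q(\alpha,\beta_1,\dots,\beta_k)$ that fixes $\alpha$ fixes at least one $\beta_j$, then at least one $\beta_j$ belongs to $\Delta$.

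The first lemma is a version of Kuhn's theorem for seminorms. We prove it directly, so that no choice beyond DC is involved.

**Lemma 2.1.** *Let $q$ be an $\alpha$-convex $\mathbb Q$-seminorm on $\mathbb R$. There are a real Banach space $Y$ and a $\mathbb Q(\alpha)$-linear map $h:\mathbb R\to Y$ with $q=\|h(\cdot)\|$. In particular, $q$ is a $\mathbb Q(\alpha)$-seminorm.*

**Proof.** Let $Y$ be the completion of the normed $\mathbb Q$-space $\mathbb R/\{q=0\}$. It is a real Banach space, and the canonical map $h$ is $\mathbb Q$-linear.

Put $b_{n,j}=\binom nj\alpha^j(1-\alpha)^{n-j}$. From $q(\alpha u)\le\alpha q(u)$ and $q((1-\alpha)u)\le(1-\alpha)q(u)$ we get $q(b_{n,j}u)\le b_{n,j}q(u)$. Since $\sum_jb_{n,j}=1$ and $\sum_j(j/n)b_{n,j}=\alpha$,
$$\|h(\alpha u)-\alpha h(u)\|=\Big\|\sum_{j=0}^n\Big(\frac jn-\alpha\Big)h(b_{n,j}u)\Big\|\le q(u)\sum_{j=0}^n\Big|\frac jn-\alpha\Big|b_{n,j}\le\frac{q(u)}{\sqrt n}.$$
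The last step is the variance bound for the binomial distribution. Thus $h(\alpha u)=\alpha h(u)$. The reals $c$ satisfying $h(cu)=ch(u)$ for all $u$ form a field, which therefore contains $\mathbb Q(\alpha)$. □

**Lemma 2.2.** *For $\alpha\in(0,1)$ the following are equivalent:*

*(a) $\alpha$ is singular;*

*(b) there is a discontinuous real-valued $\alpha$-convex function on an open interval;*

*(c) there is a non-trivial $\mathbb Q(\alpha)$-seminorm on $\mathbb R$.*

**Proof.** (a)⇒(b). Suppose (b) fails, and let $f$ be proper and $\alpha$-convex with $\operatorname{ri}(\operatorname{dom}(f))\neq\emptyset$. Take a ball $U\subseteq\operatorname{dom}(f)$ which is open in the affine hull of $\operatorname{dom}(f)$. On the intersection of $U$ with any line, $f$ is continuous and $\alpha$-convex, hence convex. So $f$ is convex and continuous on $U$, which gives (ii). The same reasoning gives (iii), and $\alpha$ is regular by Theorem 2.1.

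(b)⇒(c). Suppose (c) fails, and let $\varphi$ be real-valued and $\alpha$-convex on an open interval $J$. For $x,y\in J$ and $m=(x+y)/2$, the identity of Daróczy and Páles ([5]),
$$m=\alpha\big(\alpha m+(1-\alpha)y\big)+(1-\alpha)\big(\alpha x+(1-\alpha)m\big),$$
shows that $\varphi$ is midpoint convex. Hence it is convex for all rational weights.

Fix $x\in J$. By monotonicity of difference quotients, the limit
$$D(u)=\lim_{t\downarrow0,\ t\in\mathbb Q}\frac{\varphi(x+tu)-\varphi(x)}t$$
is finite for every $u$, and $D(u)\ge-D(-u)$. Moreover $\varphi(x+u)-\varphi(x)\ge D(u)$ when $x+u\in J$. The function $D$ is homogeneous for positive rationals, midpoint convex and $\alpha$-convex. Thus $q(u)=\max\{D(u),D(-u)\}$ is an $\alpha$-convex $\mathbb Q$-seminorm.

By Lemma 2.1 and our assumption, $q$ is trivial. This gives $\varphi(x+u)\ge\varphi(x)-q(1)|u|$. So $\varphi$ is lower semi-continuous on $J$, hence convex, hence continuous.

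(c)⇒(a). Let $q$ be a non-trivial $\mathbb Q(\alpha)$-seminorm and put $c=\inf_{x\ne0}q(x)/|x|$. There is a $t$ with $q(t)>c|t|$. Take
$$f(x)=q(x-t),\qquad g(x)=-q(x).$$
Both functions are finite, so (i) holds, and $\inf(f-g)=q(t)$. By homogeneity, $q^*$ is $0$ on $[-c,c]$ and $+\infty$ elsewhere. As $f^*(u)=ut+q^*(u)$ and $g^*(u)=-q^*(-u)$, the dual value is $c|t|<q(t)$. □

**Remark 2.1.** The last counterexample also works when $g$ is $0$ at the origin and $-\infty$ elsewhere, and this $g$ is concave. Consequently (i) implies (1) for all proper $\alpha$-convex $f$ and proper $\beta$-convex $-g$ if and only if both $\alpha$ and $\beta$ are regular. Nothing is lost by treating one constant at a time.

**Lemma 2.3.** *A set $\Delta\subseteq(0,1)$ is Galois closed if and only if for each $\alpha\in\Delta$ there is an embedding $\sigma$ of $\Omega_\alpha$ with $\sigma(\alpha)=\alpha$ and $\operatorname{Fix}(\sigma)\cap(0,1)\subseteq\Delta$.*

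**Proof.** If such a $\sigma$ exists, the property in Definition 2.3 follows by restricting it to $\mathbb Q(\alpha,\beta_1,\dots,\beta_k)$.

Conversely, let $\Delta$ be Galois closed and $\alpha\in\Delta$. Enumerate $\Omega_\alpha\cap(0,1)$ as $\beta_1,\beta_2,\dots$. Consider the embeddings of $\mathbb Q(\alpha,\beta_1,\dots,\beta_n)$ that fix $\alpha$ and move every $\beta_j\notin\Delta$ with $j\le n$. There are finitely many. There is at least one, by Definition 2.3 and because embeddings extend to algebraic extensions. Under restriction these embeddings form a finitely branching tree, and König's lemma gives $\sigma$. □

## 3 The closure rule for singular constants

By Lemma 2.2, a singular constant $\alpha$ comes with a seminorm that is homogeneous over $\mathbb Q(\alpha)$. We now decompose it according to the embeddings of a finite extension.

**Theorem 3.1.** (ZF+DC) *The set $\mathcal S$ of singular constants is Galois closed.*

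**Proof.** Let $\alpha\in\mathcal S$ and let $\beta_1,\dots,\beta_k$ be as in Definition 2.3. Put $K=\mathbb Q(\alpha)$ and $F=K(\beta_1,\dots,\beta_k)$. By Lemmas 2.1 and 2.2 there is a $K$-linear map $h:\mathbb R\to Y$ such that $q=\|h(\cdot)\|$ is non-trivial. Passing to a complexification, we may assume that $Y$ is a complex Banach space.

Let $\sigma$ range over the embeddings of $F$ that fix $\alpha$, so that $\operatorname{Tr}=\sum_\sigma\sigma$ is the trace from $F$ to $K$. Take a basis $e_1,\dots,e_d$ of $F$ over $K$ and its dual basis $e_1^*,\dots,e_d^*$ for the trace form. Then
$$w=\sum_j\operatorname{Tr}(we_j^*)e_j=\sum_i\operatorname{Tr}(we_i)e_i^*\qquad\forall w\in F.$$
Define additive maps
$$h_\sigma(u)=\sum_i\sigma(e_i^*)\,h(e_iu).$$
The $K$-linearity of $h$ gives $\sum_\sigma h_\sigma(u)=\sum_i\operatorname{Tr}(e_i^*)h(e_iu)=h(u)$. For $c\in F$ it also gives
$$h_\sigma(cu)=\sum_{i,j}\sigma(e_i^*)\operatorname{Tr}(ce_ie_j^*)\,h(e_ju)=\sum_j\sigma(ce_j^*)\,h(e_ju)=\sigma(c)h_\sigma(u).$$

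Thus $q_\sigma=\|h_\sigma(\cdot)\|$ is a $\sigma$-seminorm and $q\le\sum_\sigma q_\sigma$. If all the $q_\sigma$ were trivial, $q$ would be trivial too. Choose $\sigma$ with $q_\sigma$ non-trivial. By hypothesis $\sigma$ fixes some $\beta_j$, so $q_\sigma$ is a $\mathbb Q(\beta_j)$-seminorm. By Lemma 2.2, $\beta_j\in\mathcal S$. □

**Remark 3.1.** For $k=1$ the rule says that $\alpha\in\mathcal S$ implies $\mathbb Q(\alpha)\cap(0,1)\subseteq\mathcal S$. In particular, $\mathcal S\neq\emptyset$ if and only if $1/2\in\mathcal S$. Theorem 0.1 in [13], applied to the map $h$ of Lemma 2.1, shows that there is then a Vitali set.

For $k>1$ the rule gives conversions that lead outside $\mathbb Q(\alpha)$.

**Example 3.1.** Let $\ell$ and $m$ be distinct primes. Every embedding of $\mathbb Q(\sqrt\ell,\sqrt m)$ fixes one of $\sqrt\ell$, $\sqrt m$ and $\sqrt{\ell m}$. Hence, if $\mathcal S\neq\emptyset$, one of the constants
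$$\frac1{\sqrt\ell},\qquad\frac1{\sqrt m},\qquad\frac1{\sqrt{\ell m}}$$
is singular. In particular, if (ii) and (iii) are superfluous for $1/\sqrt2$, $1/\sqrt3$ and $1/\sqrt6$, they are superfluous for all nearly convex functions.

It also follows that a non-empty $\mathcal S$ is never contained in a number field, since a number field has only finitely many quadratic subfields. So it is impossible that exactly the rational constants are singular.

## 4 Realizing a prescribed set of singular constants

We now prove the converse of Theorem 3.1 for Borel sets. As usual, a Borel set is reinterpreted in larger models by means of its code.

**Theorem 4.1.** *Let $z_0$ be a real and let $\Delta\subseteq(0,1)$ be a Galois closed Borel set in $L[z_0]$. Then a generic extension of $L[z_0]$ has an inner model $N$ of ZF+DC, containing $z_0$, in which $\mathcal S=\Delta$.*

We shall add a generic non-trivial seminorm for each $\alpha\in\Delta$, homogeneous with respect to an embedding given by Lemma 2.3. The difficulty is to show that no other constant becomes singular. The reason is the following algebraic lemma, which we prove in ZFC.

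**Lemma 4.1.** *Let $\sigma$ be an embedding of $\Omega_\alpha$ that fixes $\alpha$, and let $\beta\in\mathbb R\setminus\operatorname{Fix}(\sigma)$. Let $r_1<r_2<\cdots$ be rationals tending to $\beta$, and put $\varepsilon_n=\beta-r_n$. For every $\sigma$-seminorm $\mu$ on $\mathbb R$ there is a $\sigma$-seminorm $\nu$ on $\mathbb R$ such that*
$$\mu(c)\le\nu(c\varepsilon_m)+\nu(c\varepsilon_n)\qquad\text{for all }c\in\mathbb R,\ m\text{ even},\ n\text{ odd}.\tag{2}$$

**Proof.** Suppose first that $\beta\in\Omega_\alpha$. The numbers $\sigma(\varepsilon_n)$ are non-zero and tend to $\sigma(\beta)-\beta\ne0$. So $\kappa=\inf_n|\sigma(\varepsilon_n)|$ is positive, and $\nu=\mu/\kappa$ satisfies (2).

Suppose now that $\beta\notin\Omega_\alpha$, so that $\beta$ is transcendental over $\mathbb Q(\alpha)$. Let $\mathcal B$ be a basis of $\mathbb R$ over $\Omega_\alpha(\beta)$. By uniqueness of partial fractions, the numbers $b/\varepsilon_n$, for $b\in\mathcal B$ and $n\ge1$, are linearly independent over $\Omega_\alpha$. Hence there are $\Omega_\alpha$-linear maps $\pi_0,\pi_1:\mathbb R\to\mathbb R$ with
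$$\pi_0+\pi_1=\mathrm{id},\qquad\pi_{[n]}(b/\varepsilon_n)=0\quad\forall b\in\mathcal B\ \ \forall n,$$
where $[n]\in\{0,1\}$ is the parity of $n$. Define
$$\nu(c)=\sup_n\mu\big(\pi_{[n]}(c/\varepsilon_n)\big).$$
Then (2) follows from $\mu(c)\le\mu(\pi_0c)+\mu(\pi_1c)$. The function $\nu$ is subadditive and has the required homogeneity. It remains to show that it is finite.

By subadditivity we may take $c=bA(\beta)/B(\beta)$, where $b\in\mathcal B$, $A,B\in\Omega_\alpha[t]$ and $B\neq0$. Write
$$\frac{A(t)B(r)-A(r)B(t)}{t-r}=\sum_{j=0}^da_j(r)t^j,\qquad a_j\in\Omega_\alpha[r].$$
For all but finitely many $n$ we have $B(r_n)\ne0$, and then
$$\frac c{\varepsilon_n}=\frac{A(r_n)}{B(r_n)}\cdot\frac b{\varepsilon_n}+\sum_{j=0}^d\frac{a_j(r_n)}{B(r_n)}\cdot\frac{b\beta^j}{B(\beta)}.$$
The first term is annihilated by $\pi_{[n]}$. Denoting by a superscript $\sigma$ the action on coefficients, we obtain
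$$\mu\big(\pi_{[n]}(c/\varepsilon_n)\big)\le\sum_{j=0}^d\Big|\frac{a_j^\sigma(r_n)}{B^\sigma(r_n)}\Big|\max_{l=0,1}\mu\Big(\pi_l\Big(\frac{b\beta^j}{B(\beta)}\Big)\Big).$$
Since $\sigma$ fixes $\alpha$, the coefficients of $B^\sigma$ are algebraic over $\mathbb Q(\alpha)$. Therefore $B^\sigma(\beta)\ne0$, and the right-hand side converges as $n\to\infty$. □

We turn to the set-theoretic framework. Let $\mathbb A$ be the forcing that adds $\omega_1$ Cohen reals, let $G$ be $\mathbb A$-generic over $L[z_0]$, and put $W=L[z_0][G]$. A *small model* is a model $M=L[z]$, where $z$ is a real of $W$ and $z_0\in M$. Its set of reals is denoted by $\mathbb R^M$.

A point of $\mathbb R^k$ is *Cohen over $M$* if it avoids all meagre Borel sets coded in $M$. All Cohen points below are taken in $W$. We use the following standard facts (see [9] and [17]), in which $M$ is any small model.

**(F1)** $W$ is an $\mathbb A$-generic extension of $M$. Hence the Cohen points over $M$ are dense, and every small model is contained in $M[x]$ for some real $x$ that is Cohen over $M$. By homogeneity of $\mathbb A$, any statement about $W$ with parameters in $M$ is expressed in $M$ by a formula that does not depend on $M$.

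**(F2)** Every countable sequence in $W$ of elements of small models belongs to a small model.

**(F3)** Surjective affine maps with coefficients in $M$ preserve Cohen points. If $(x,y)$ is Cohen over $M$, then $\mathbb R^{M[x]}\cap\mathbb R^{M[y]}=\mathbb R^M$.

**(F4)** Let $x$ be Cohen over $M$. If $M[x]$ satisfies a formula about $x$ with parameters in $M$, the same is true for all Cohen points in a neighbourhood of $x$. Every real of $M[x]$ is the value at $x$ of a Borel function coded in $M$. A Borel set coded in $M$ contains $x$ if and only if it is comeagre in a neighbourhood of $x$.

For (F1), recall that $z$ lies in the extension by countably many coordinates of $G$. That extension is generic over $L[z]$ for a countable poset, which is absorbed by the remaining Cohen reals. For (F2), an element of $L[z]$ is determined by $z$ and an ordinal, and the countable chain condition applies.

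The next lemma is a local category version of the theorem on Pexider's equation (cf. [10]). It describes all additive relations between the models that we shall have to combine.

**Lemma 4.2.** *Let $k\ge3$ and $\rho\in\mathbb R^M$. Suppose $x_1+\dots+x_k=\rho$, where $(x_1,\dots,x_{k-1})$ is Cohen over $M$. If $u_i\in\mathbb R^{M[x_i]}$ and $u_1+\dots+u_k=0$, then there are $c,b_1,\dots,b_k\in\mathbb R^M$ with $u_i=b_i+cx_i$ for all $i$.*

**Proof.** Write $u_i=\varphi_i(x_i)$ with Borel functions coded in $M$. By (F4), the equation
$$\sum_{i<k}\varphi_i(t_i)+\varphi_k\Big(\rho-\sum_{i<k}t_i\Big)=0$$
holds on a comeagre subset of an open rational box $I_1\times\dots\times I_{k-1}$ containing $(x_1,\dots,x_{k-1})$. We argue in $M$.

Take distinct $i,j<k$ and a small $\delta$. Replace $(t_i,t_j)$ by $(t_i+\delta,t_j-\delta)$ and subtract the two equations. This gives
$$\varphi_i(t_i+\delta)-\varphi_i(t_i)=\varphi_j(t_j)-\varphi_j(t_j-\delta)$$
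for comeagre many points at which both sets of arguments lie in the box. By the Kuratowski–Ulam theorem there is a number $d(\delta)$, the same for all $i<k$, such that $\varphi_i(t+\delta)-\varphi_i(t)=d(\delta)$ for comeagre many $t\in I_i\cap(I_i-\delta)$.

It follows that $d$ is additive near $0$. It is also bounded near $0$, because $\varphi_1$ is bounded on a comeagre subset of some subinterval of $I_1$. Hence $d(\delta)=c\delta$ near $0$ for some $c$.

Now $\varphi_i(t)-ct$ is invariant under small translations, up to meagre sets. So each of its superlevel sets is meagre or comeagre in $I_i$, and it equals a constant $b_i$ on a comeagre subset of $I_i$.

By (F4), $u_i=b_i+cx_i$ for $i<k$. Then $u_k=b_k+cx_k$ with $b_k=-c\rho-\sum_{i<k}b_i$. □

We can now define the forcing. Being Galois closed is a $\Pi^1_2$ property of a Borel code. By Shoenfield's absoluteness theorem, $\Delta$ has this property in $W$ and in every small model.

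For $\alpha\in\Delta$, let $\sigma_\alpha$ be the first embedding of $\Omega_\alpha$, in the canonical well-ordering of $L[z_0,\alpha]$, such that
$$\sigma_\alpha(\alpha)=\alpha,\qquad\operatorname{Fix}(\sigma_\alpha)\cap(0,1)\subseteq\Delta.\tag{3}$$
It exists by Lemma 2.3. The family $(\sigma_\alpha)_{\alpha\in\Delta\cap M}$ belongs to $M$ for every small model $M$.

**Definition 4.1.** A *condition over $M$* consists of the set $\mathbb R^M$ and a family $p=(p_\alpha)_{\alpha\in\Delta\cap M}\in M$, where each $p_\alpha$ is a $\sigma_\alpha$-seminorm on $\mathbb R^M$. For conditions $p$ over $M$ and $p'$ over $M'$, we write $p'\le p$ if $M\subseteq M'$ and $p'_\alpha$ extends $p_\alpha$ for all $\alpha\in\Delta\cap M$. The resulting poset in $W$ is denoted by $\mathbb P$.

Partial data can always be *completed* to a condition. Suppose a family in $M$ assigns to some $\alpha\in\Delta\cap M$ a $\sigma_\alpha$-seminorm on an $\Omega_\alpha$-subspace of $\mathbb R^M$. Using the axiom of choice in $M$, compose each seminorm with an $\Omega_\alpha$-linear projection onto its domain, and assign $0$ to the remaining $\alpha$. In particular, a condition can be extended to one over any larger small model.

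**Lemma 4.3.** *(a) Every decreasing sequence in $\mathbb P$ has a lower bound.*

*(b) Let $p$ be a condition over $M$. Let $p^1,\dots,p^k\le p$ be conditions over $M_1,\dots,M_k$, where $\mathbb R^{M_i}\cap\mathbb R^{M_j}=\mathbb R^M$ for $i\ne j$. Suppose that*
$$p^i_\alpha(u_i)\le\sum_{j\ne i}p^j_\alpha(u_j)\tag{4}$$
*for all $i$, all $\alpha\in\Delta\cap M$, and all $u_j\in\mathbb R^{M_j}$ with $\sum_ju_j=0$. Then $p^1,\dots,p^k$ have a common lower bound. For $k=2$, (4) is automatically satisfied.*

**Proof.** (a) By (F2) the sequence belongs to a small model. There, take the union of the seminorms for each $\alpha$ and complete.

(b) Work in a small model containing all the $p^i$. For $\alpha\in\Delta\cap M$, define a $\sigma_\alpha$-seminorm on $\mathbb R^{M_1}+\dots+\mathbb R^{M_k}$ by
$$q_\alpha(u)=\inf\Big\{\sum_jp^j_\alpha(u_j):u=\sum_ju_j,\ u_j\in\mathbb R^{M_j}\Big\}.$$
If $u=\sum_ju_j$ belongs to $\mathbb R^{M_i}$, then (4) gives
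$$\sum_jp^j_\alpha(u_j)\ge p^i_\alpha(u_i)+p^i_\alpha(u_i-u)\ge p^i_\alpha(u).$$
Thus $q_\alpha$ extends every $p^i_\alpha$. An $\alpha\in\Delta\setminus M$ belongs to at most one $M_i$, and in that case we keep $p^i_\alpha$. Completing these data gives a lower bound.

If $k=2$, then $u_1=-u_2\in\mathbb R^M$, so both sides of (4) equal $p_\alpha(u_1)$. □

Let $H$ be $\mathbb P$-generic over $W$. By Lemma 4.3(a), $W[H]$ has no new reals and no new countable sequences of ordinals.

Let $N$ be the class of sets that are hereditarily definable in $W[H]$ from $H$ and a countable sequence of ordinals. As in [17], $N$ satisfies ZF and is closed under countable sequences in $W[H]$. It therefore satisfies DC, and it contains all the reals of $W$.

Each function $s:\mathbb R\to\mathbb R$ in $N$ is defined by a formula from $H$ and a countable sequence of ordinals $\xi$. By (F2), $\xi$ lies in a small model. We write $\dot s$ for the name given by this definition. Statements such as "$p$ forces $\dot s(u)<r$" are then statements about $W$ with parameters $p,u,r,\xi,z_0$, so (F1) applies to them.

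**Lemma 4.4.** *Let $p$ be a condition over $M$, where $\xi\in M$, forcing that $\dot s$ is a function from $\mathbb R$ to $\mathbb R$. Then $p$ decides the value $\dot s(u)$ for every $u\in\mathbb R^M$.*

**Proof.** Otherwise there are a rational $r$ and two conditions below $p$ which force $\dot s(u)<r$ and $\dot s(u)\ge r$, respectively. By (F1) we may take each of them over an extension of $M$ by one Cohen real.

By (F1) and (F4) there is an interval $I_1$ such that, for every Cohen $x\in I_1$, some condition below $p$ over $M[x]$ forces $\dot s(u)<r$. There is a corresponding interval $I_2$ for $\dot s(u)\ge r$.

Take $(x,y)\in I_1\times I_2$ Cohen over $M$. The two conditions obtained over $M[x]$ and $M[y]$ are compatible by (F3) and Lemma 4.3(b). This is a contradiction. □

The conditions that we shall combine have a special form.

**Definition 4.2.** Let $p$ and $\nu$ be conditions over $M$, and let $x$ be a real that is Cohen over $M$. A *$\nu$-extension of $p$ at $x$* is a condition $p'$ over $M[x]$ with
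$$p'_\alpha(b+cx)=p_\alpha(b)+\nu_\alpha(c)\qquad\forall\alpha\in\Delta\cap M\ \ \forall b,c\in\mathbb R^M.$$

Such extensions exist by completion, since the sum $\mathbb R^M+\mathbb R^Mx$ is direct. They lie below $p$. If $\varepsilon\in\mathbb R^M\setminus\{0\}$, a $\nu$-extension at $x$ is also an extension at $\varepsilon x$, for the family $c\mapsto\nu_\alpha(c\varepsilon)$.

**Lemma 4.5.** *Let $\rho,x_1,\dots,x_k$ be as in Lemma 4.2, and let $p^i$ be a $\nu^i$-extension of $p$ at $x_i$. Suppose that*
$$p_\alpha(c\rho)+\nu^i_\alpha(c)\le\sum_{j\ne i}\nu^j_\alpha(c)\tag{5}$$
*for all $i$, all $\alpha\in\Delta\cap M$ and all $c\in\mathbb R^M$. Then $p^1,\dots,p^k$ have a common lower bound.*

**Proof.** Since $k\ge3$, any two of the $x_i$ form a Cohen point, by (F3). So the sets $\mathbb R^{M[x_i]}$ intersect pairwise in $\mathbb R^M$, and it suffices to check (4).

Let $u_j\in\mathbb R^{M[x_j]}$ have sum $0$. By Lemma 4.2, $u_j=b_j+cx_j$ with $b_j,c\in\mathbb R^M$, and $\sum_jb_j=-c\rho$. Using (5), we get
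$$\sum_{j\ne i}p^j_\alpha(u_j)\ge p_\alpha(b_i+c\rho)+\sum_{j\ne i}\nu^j_\alpha(c)\ge p_\alpha(b_i)+\nu^i_\alpha(c)=p^i_\alpha(u_i).$$
Lemma 4.3(b) completes the proof. □

**Proof of Theorem 4.1.** We first show that every $\alpha\in\Delta$ is singular in $N$. By genericity, the union $q_\alpha$ of the $p_\alpha$ with $p\in H$ is a $\sigma_\alpha$-seminorm on all of $\mathbb R$. It belongs to $N$, and by (3) it is a $\mathbb Q(\alpha)$-seminorm.

Let $p$ be a condition over a model $M$ containing $\alpha$, and let $x$ be Cohen over $M$. Choose $\lambda\in\{0,1\}$ different from $p_\alpha(1)|x|$, and extend $p_\alpha$ by
$$b+cx\mapsto p_\alpha(b)+\lambda|\sigma_\alpha(c)|\qquad(b\in\mathbb R^M,\ c\in\Omega_\alpha).$$
Keeping the other $p_{\alpha'}$ and completing over $M[x]$, we obtain a condition below $p$ which forces $q_\alpha(x)\neq q_\alpha(1)|x|$. Such conditions are dense, so $q_\alpha$ is non-trivial. Lemma 2.2, applied in $N$, shows that $\alpha$ is singular.

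Now let $\beta\in(0,1)\setminus\Delta$, and suppose that $\beta$ is singular in $N$. By Lemma 2.2 there are a name $\dot s$ as above, a real $w$ and a condition $p$ forcing that
$$\dot s\text{ is a }\mathbb Q(\beta)\text{-seminorm on }\mathbb R\quad\text{and}\quad\dot s(w)\ne\dot s(1)|w|.\tag{6}$$
We may assume that $p$ is over a model $M$ containing $\xi$, $\beta$ and $w$. By Lemma 4.4, $p$ decides $\dot s(u)$ for each $u\in\mathbb R^M$. Call this value $s_p(u)$.

We claim that for every condition $\nu$ over $M$ there are an open interval $I\subseteq(1,2)$ and a positive integer $C$ with the following property:

$(*)$ for every $y\in I$ that is Cohen over $M$, some $\nu$-extension of $p$ at $y$ forces $\dot s(y)\le C$.

Indeed, take one Cohen real $y\in(1,2)$ and any $\nu$-extension of $p$ at $y$. By Lemma 4.4, applied to $M[y]$, this extension forces $\dot s(y)\le C$ for some integer $C$. By (F1) and (F4), the existence of such an extension persists for the Cohen reals in a neighbourhood of $y$. This proves the claim.

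Let $I_0$ and $C_0$ be given by $(*)$ for $\nu=0$. We shall prove that
$$s_p(\rho)\le C_0\rho\qquad\text{for all positive }\rho\in\mathbb R^M.\tag{7}$$

Fix $\rho$. In $M$, choose rationals $r_1<r_2<\cdots$ tending to $\beta$, and put $\varepsilon_n=\beta-r_n$. By (3), $\beta\notin\operatorname{Fix}(\sigma_\alpha)$ for every $\alpha\in\Delta\cap M$. Apply Lemma 4.1 in $M$ to each of the seminorms $c\mapsto p_\alpha(c\rho)$. We obtain a condition $\nu$ over $M$ such that
$$p_\alpha(c\rho)\le\nu_\alpha(c\varepsilon_m)+\nu_\alpha(c\varepsilon_n)\tag{8}$$
for all $\alpha\in\Delta\cap M$, $c\in\mathbb R^M$, even $m$ and odd $n$. Let $I$ and $C$ be given by $(*)$ for this $\nu$. They do not depend on $m$ and $n$.

Take an even $m$ and an odd $n$ with $6(\varepsilon_m+\varepsilon_n)<\rho$, and a point $(y_1,\dots,y_6)\in I^6$ that is Cohen over $M$. Put
$$x_i=\varepsilon_my_i\ \ (i=1,2,3),\qquad x_i=\varepsilon_ny_i\ \ (i=4,5,6),\qquad x_7=\rho-\sum_{i=1}^6x_i.$$
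Then $0<x_7<\rho$. Choose a positive rational $t$ with $y_7=x_7/t\in I_0$. We have $t<\rho$, and $y_7$ is Cohen over $M$ by (F3).

For $i\le6$, let $p^i$ be a $\nu$-extension of $p$ at $y_i$ forcing $\dot s(y_i)\le C$. Let $p^7$ be a $0$-extension of $p$ at $y_7$ forcing $\dot s(y_7)\le C_0$.

Regard each $p^i$ as an extension at $x_i$. For given $\alpha$ and $c$, the seven numbers $\nu^i_\alpha(c)$ in (5) are
$$a,\ a,\ a,\ a',\ a',\ a',\ 0,\qquad\text{where }a=\nu_\alpha(c\varepsilon_m),\ \ a'=\nu_\alpha(c\varepsilon_n).$$
By (8) we have $p_\alpha(c\rho)\le a+a'$, so (5) holds for every $i$. By Lemma 4.5, the seven conditions have a common lower bound.

The numbers $\varepsilon_m$, $\varepsilon_n$ and $t$ are positive elements of $\mathbb Q(\beta)$. So this lower bound forces
$$\dot s(\rho)\le\sum_{i=1}^7\dot s(x_i)\le3C(\varepsilon_m+\varepsilon_n)+C_0\rho.$$
It also forces $\dot s(\rho)=s_p(\rho)$. Letting $m,n\to\infty$ proves (7).

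By (7), $s_p$ is a Lipschitz $\mathbb Q$-seminorm on $\mathbb R^M$. Approximating $w$ by rationals gives $s_p(w)=s_p(1)|w|$, which contradicts (6). Hence $\beta$ is regular in $N$. □

Together, Theorems 3.1 and 4.1 determine when the regularity of finitely many constants implies that of another.

**Corollary 4.1.** *Let $\alpha,\beta_1,\dots,\beta_k\in(0,1)$, numbered so that $\beta_1,\dots,\beta_l$ are those algebraic over $\mathbb Q(\alpha)$. Consider the implication*
$$\beta_1,\dots,\beta_k\text{ are regular}\ \Longrightarrow\ \alpha\text{ is regular}.$$
*If every embedding of $\mathbb Q(\alpha,\beta_1,\dots,\beta_l)$ that fixes $\alpha$ fixes one of $\beta_1,\dots,\beta_l$, the implication holds in ZF+DC. Otherwise it fails in a model of ZF+DC that contains these numbers. For $k=1$ the condition is $\beta_1\in\mathbb Q(\alpha)$.*

**Proof.** The first assertion is Theorem 3.1. For the second, let $z_0$ code the given numbers and work in $L[z_0]$. Extend an embedding that fixes $\alpha$ and moves $\beta_1,\dots,\beta_l$ to an embedding $\sigma$ of $\Omega_\alpha$. The countable set $\Delta=\operatorname{Fix}(\sigma)\cap(0,1)$ contains $\alpha$ and no $\beta_j$.

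If $\alpha'\in\Delta$, then $\Omega_{\alpha'}\subseteq\Omega_\alpha$. Restricting $\sigma$ to $\Omega_{\alpha'}$ shows, by Lemma 2.3, that $\Delta$ is Galois closed. Now apply Theorem 4.1.

The last assertion holds because an element algebraic over $\mathbb Q(\alpha)$ is fixed by all embeddings over $\mathbb Q(\alpha)$ exactly when it belongs to $\mathbb Q(\alpha)$. □

**Example 4.1.** Any two of $\sqrt2$, $\sqrt3$ and $\sqrt6$ are moved by a single automorphism of $\mathbb Q(\sqrt2,\sqrt3)$. Thus, if ZF is consistent, it is consistent with ZF+DC that any two of the constants $1/\sqrt2$, $1/\sqrt3$, $1/\sqrt6$ are regular while $1/2$ is singular. By Example 3.1, the third constant is then singular.

**Example 4.2.** A set $\Delta$ that contains $\Omega_\alpha\cap(0,1)$ for each $\alpha\in\Delta$ is Galois closed. So there is a model of ZF+DC in which (ii) and (iii) are needed exactly for the algebraic constants.

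Another such set consists of all $\alpha\in(0,1)$ for which $\Omega_\alpha$ contains no Liouville number. It is Borel and meagre. It has full measure, because its complement is covered by the images of the Liouville numbers under countably many branches of algebraic functions. In the corresponding model, (ii) and (iii) are needed for almost every constant, but are superfluous for a comeagre set of constants.

## 5 Conclusions

Under the axiom of choice, the epigraph conditions in the duality theorem of [2] are needed for every constant of near convexity. In ZF+DC their necessity can depend on the constant. We have shown that the set of constants for which they are needed is always Galois closed, and that every Galois closed Borel set occurs in a model of ZF+DC. We make no claim about which non-Borel sets can occur.

The positive part is an explicit construction. It turns a counterexample for $\alpha$ into finitely many seminorms, indexed by field embeddings, at least one of which is again non-trivial. The forcing part shows that this construction accounts for every implication from the regularity of finitely many constants to the regularity of another.
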